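# El-Alem's Variant of the Celis-Dennis-Tapia Algorithm: A Short Convergence Proof for Cauchy Fractions Below One, and a Counterexample at One

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's global convergence theorem concerns a trust-region algorithm whose steps attain a fraction $\tau\in(0,1]$ of Cauchy decrease in the linearized constraints. For every $\tau<1$ we give a short, self-contained proof, with the algorithm and its smoothness, boundedness and full-rank assumptions unchanged. For $\tau=1$ we show by an example in two variables that the theorem is false as stated. Our proof recovers it for $\tau=1$ if the radius is reset above a fixed minimum after accepted steps, or if exact Hessians are used and the second derivatives are uniformly continuous.

**Key words.** Trust region, equality constraints, Celis-Dennis-Tapia subproblem, augmented Lagrangian, global convergence.

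**AMS subject classification.** 65K05, 90C30, 90C55.

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{EQ}$$

where $f:R^n\to R$ and $h:R^n\to R^m$ are smooth. Its Lagrangian and augmented Lagrangian are

$$l(x,\lambda)=f(x)+\lambda^Th(x),\qquad \Phi(x,\lambda;r)=l(x,\lambda)+r\|h(x)\|^2 .$$

Let $\nabla h(x)$ be the matrix with columns $\nabla h_i(x)$, and let $P(x)$ be the orthogonal projection onto the null space of $\nabla h(x)^T$. A point is stationary if $h(x)=0$ and $P(x)\nabla f(x)=0$.

The linearized constraints of (EQ) may have no solution inside a trust region. Vardi (1985) and Byrd, Schnabel, and Shultz (1987) dealt with this by shifting the constraints. Celis, Dennis, and Tapia (1985) asked only that the step reduce their residual as much as the Cauchy step does. Powell and Yuan (1991) measured the required reduction in a smaller ball, and used a merit function whose multiplier is recomputed at each trial point.

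El-Alem (1989) considered a variant of the Celis-Dennis-Tapia algorithm that requires a fraction $\tau\in(0,1]$ of the Cauchy reduction. His main result, Theorem 5.2, asserts that $\|h\|+\|P\nabla f\|$ has limit inferior zero along the iterates. The argument passes through sixteen lemmas and corollaries. It bounds the penalty parameter by tracing sequences of rejected steps, and then treats feasibility and optimality separately.

The later theories known to us concern different algorithms. The closest is that of Dennis, El-Alem, and Maciel (1997). Like Gomes, Maciel, and Martínez (1999), they start from a radius above a fixed minimum at each new point. Analyses of the Byrd-Omojokun method use a nonsmooth merit function [see Omojokun (1989) and Sun and Nocedal (2024)].

Here we prove El-Alem's theorem for all $0<\tau<1$, for his algorithm and under his assumptions, from four short lemmas. Three are elementary estimates. The fourth bounds the radius away from zero by examining one iteration and its predecessor. Boundedness of the penalty parameter and termination then follow together. We need neither the optimality conditions of the trust-region subproblem nor a separate proof of convergence to feasibility.

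The remaining value $\tau=1$ cannot be included, because **the theorem is false there**. We give a counterexample, locate the faulty step in the original proof, and prove the conclusion under either of two extra hypotheses.

Several ingredients are not new. Inequality (6.3) is the usual Cauchy estimate, which goes back to Powell (1975). Shortening a normal step to leave room for a tangential one is an idea found in Powell and Yuan (1991) and Omojokun (1989). Our Lemmas 6.2 and 7.1 are versions of estimates in El-Alem's Lemma 6.3, Corollary 7.2 and proof of Lemma 7.3; that proof also distinguishes accepted from rejected predecessors. Examining the first iteration at which a radius becomes small is standard [see Conn, Gould, and Toint (2000)]. To our knowledge, the use of two thresholds in Lemma 7.2 and the counterexample are new.

Sections 2 and 3 describe the algorithm, Section 4 lists the assumptions, and Section 5 states the results. Sections 6, 7 and 8 contain the convergence proof. Section 9 treats $\tau=1$, and Section 10 concludes.

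**Notation.** Norms are Euclidean, and a subscript $k$ on a function means evaluation at $x_k$. We write

$$A_k=\nabla h_k,\qquad H_k=A_k^TA_k,\qquad g_k=\nabla_xl(x_k,\lambda_k),\qquad e_k=\|A_k^Tg_k\| .$$

Thus $e_k$ vanishes exactly when $\lambda_k$ is the least-squares multiplier. The trial steps are denoted by $s_k$ and $\Delta\lambda_k$, whether or not they are accepted.

## 2. Description of the Algorithm

We restate the algorithm of El-Alem (1989). Let $\Delta_k$ be the trust-region radius, let $B_k$ be the Hessian of the Lagrangian or a symmetric approximation to it, and put

$$q_k(s)=g_k^Ts+\tfrac12s^TB_ks .$$

The Cauchy step $s_k^{cp}$ minimizes $\|h_k+A_k^Ts\|$ over the nonnegative multiples of $-A_kh_k$ of length at most $\Delta_k$. Set

$$\theta_k=(1-\tau)\|h_k\|+\tau\|h_k+A_k^Ts_k^{cp}\| .$$

The two subproblems are

$$\text{minimize } q_k(s)\quad\text{subject to } h_k+A_k^Ts=0, \tag{QP}$$

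$$\text{minimize } q_k(s)\quad\text{subject to } \|h_k+A_k^Ts\|\le\theta_k,\quad \|s\|\le\Delta_k. \tag{CDT}$$

The subproblem that El-Alem calls (TRQP) is (CDT) with $h_k=0$.

**SCHEME 2.1 The Trial Step**

If (QP) has a solution of length at most $\Delta_k$, take it as $s_k$. Otherwise let $s_k$ solve (CDT). Set

$$\Delta\lambda_k=-H_k^{-1}A_k^T(g_k+B_ks_k). \tag{2.1}$$

For a (QP) step, (2.1) is the multiplier of (QP). In all cases $\|h_k+A_k^Ts_k\|\le\theta_k\le\|h_k\|$.

Define

$$D_k=\|h_k\|^2-\|h_k+A_k^Ts_k\|^2,\qquad M_k=-q_k(s_k)-\Delta\lambda_k^T(h_k+A_k^Ts_k).$$

The predicted and actual reductions are

$$Pred_k=M_k+r_kD_k,\qquad Ared_k=\Phi(x_k,\lambda_k;r_k)-\Phi(x_k+s_k,\lambda_k+\Delta\lambda_k;r_k).$$

**SCHEME 2.2 Acceptance and the Radius**

If $Ared_k<\eta_1Pred_k$, reject the step: keep $x_k$ and $\lambda_k$, and choose $\Delta_{k+1}\in[\alpha_1\|s_k\|,\alpha_2\|s_k\|]$.

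Otherwise accept it: set $x_{k+1}=x_k+s_k$, $\lambda_{k+1}=\lambda_k+\Delta\lambda_k$, and

$$\Delta_{k+1}=\begin{cases}\min[\Delta_k,\alpha_3\|s_k\|]&\text{if } Ared_k<\eta_2Pred_k,\\ \min[\Delta_*,\max(\Delta_k,\alpha_3\|s_k\|)]&\text{otherwise.}\end{cases}$$

**SCHEME 2.3 The Penalty Parameter**

If $M_k+\frac12r_{k-1}D_k\ge0$, set $r_k=r_{k-1}$. Otherwise set $r_k=-2M_k/D_k+\rho$.

## 3. The Algorithm

**Step 0.** Choose $x_0$, $\lambda_0$, $B_0$, positive numbers $\Delta_0,\Delta_*,\rho,\epsilon$, and

$$0<\alpha_1\le\alpha_2<1<\alpha_3,\qquad 0<\eta_1<\eta_2<1,\qquad 0<\tau\le1 .$$

Set $r_{-1}=1$ and $k=0$.

**Step 1.** Stop if $\|h_k\|+\|P_k\nabla f_k\|<\epsilon$.

**Step 2.** Apply Schemes 2.1, 2.3 and 2.2, in this order.

**Step 3.** Choose $B_{k+1}$, keeping $B_k$ after a rejection. Increase $k$ by one and return to Step 1.

## 4. The Standard Assumptions

The assumptions are those of El-Alem (1989).

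1. All the points $x_k$ and $x_k+s_k$ lie in a convex set $\Omega$.
2. The functions $f$ and $h$ are twice continuously differentiable on $\Omega$.
3. The matrix $\nabla h$ has full column rank on $\Omega$.
4. The functions $f$ and $h$, their first and second derivatives, and $(\nabla h^T\nabla h)^{-1}$ are bounded on $\Omega$.
5. The sequence $\{B_k\}$ is bounded.

## 5. The Global Convergence Results

The first two theorems are numbered as in El-Alem (1989) and are proved in Section 8.

**Theorem 5.1.** *Let the standard assumptions hold and let $0<\tau\le1$. From any iterate that fails the stopping test, a step is accepted after finitely many trials.*

**Theorem 5.2.** *Let the standard assumptions hold and let $0<\tau<1$. Then the algorithm terminates for every $\epsilon>0$. If Step 1 is changed to stop only at stationary points, then every infinite run satisfies*

$$\liminf_{k\to\infty}\big[\|h_k\|+\|P_k\nabla f_k\|\big]=0 .$$

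The next two theorems are proved in Section 9.

**Theorem 5.3.** *Let $\tau=1$ and $\alpha_1=\alpha_2=\frac12$, and let $\eta_1,\eta_2,\alpha_3,\rho,\Delta_*$ have any admissible values. There are a problem, starting data and a constant matrix $B_k$ for which the standard assumptions hold and $\|P_k\nabla f_k\|=1$ for all $k$.*

**Theorem 5.4.** *Let the standard assumptions hold and let $\tau=1$. The conclusions of Theorem 5.2 hold in either of the following cases.*

*(a) After each accepted step, $\Delta_{k+1}$ is replaced by $\max[\Delta_{k+1},\Delta_{\min}]$, where $\Delta_{\min}\in(0,\Delta_*]$ is fixed.*

*(b) $B_k=\nabla_x^2l(x_k,\lambda_k)$ for all $k$, and the second derivatives of $f$ and $h$ are uniformly continuous on $\Omega$.*

## 6. The Decrease in the Model

In Sections 6 and 7 we consider a run that satisfies the standard assumptions and never stops, so that

$$\|h_k\|+\|P_k\nabla f_k\|\ge\epsilon\quad\text{for all }k. \tag{6.1}$$

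Unless stated otherwise, $0<\tau\le1$. The letters $c$ and $C$ denote positive constants that may change from one occurrence to the next. They depend only on the bounds in Section 4 and the data of Step 0, including $\epsilon$.

We have $\|s_k\|\le\Delta_k\le\max[\Delta_0,\Delta_*]$. By (2.1),

$$\lambda_k+\Delta\lambda_k=-H_k^{-1}A_k^T(\nabla f_k+B_ks_k),\qquad \|\Delta\lambda_k\|\le C(e_k+\Delta_k). \tag{6.2}$$

Hence $\lambda_k$, $e_k$ and $\Delta\lambda_k$ are bounded.

**Lemma 6.1.** *At every iteration,*

$$D_k\ge c\|h_k\|\min[\Delta_k,\|h_k\|], \tag{6.3}$$

$$M_k\ge c\Delta_k-C\|h_k\|, \tag{6.4}$$

$$M_k\ge c(1-\tau)\Delta_k-C\|h_k\|\,(e_k+\Delta_k+\|h_k\|). \tag{6.5}$$

**Proof.** We omit the index $k$. The eigenvalues of $H$ lie in a fixed interval $[1/K,K]$. If $h=0$, then (6.3) is trivial. Otherwise put $\beta=\min[1/K,\Delta/(\sqrt K\|h\|)]$. The step $-\beta Ah$ lies in the trust region, and $\|h-\beta Hh\|\le(1-\beta/K)\|h\|$. Therefore

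$$\|h\|-\theta\ge\tau\beta\|h\|/K\ge c\min[\Delta,\|h\|].$$

Since $D\ge\|h\|^2-\theta^2\ge\|h\|(\|h\|-\theta)$, we obtain (6.3).

For the other two inequalities we compare $s$ with an explicit step. Let $v=-AH^{-1}h$ if $s$ comes from (QP), and let $v=\tau s^{cp}$ if it comes from (CDT). Each of these vectors has the form $Aw$ with $\|Hw\|\le2\|h\|$. Hence $\|w\|$, $\|v\|$ and $\tau\|s^{cp}\|$ are at most $C\|h\|$.

Put $p=Pg=P\nabla f$ and $R=\Delta-\tau\|s^{cp}\|\ge0$. For $\gamma\in(0,1]$ let $u=-\gamma Rp/\|p\|$, with $u=0$ if $p=0$. Then $A^Tu=0$, and $v+u$ is feasible for the subproblem that produced $s$. For (CDT) this holds because $\|v+u\|\le\Delta$ and, by convexity of the norm, $\|h+\tau A^Ts^{cp}\|\le\theta$. Thus

$$q(s)\le q(v+u)\le e\|w\|-\gamma R\|p\|+C\|h\|^2+C\gamma^2R^2 .$$

As $R$ is bounded, we can fix $\gamma$, independently of $k$, so that the last term is at most $\frac12\gamma\epsilon R$. Using $\|p\|\ge\epsilon-\|h\|$ and (6.2), we get

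$$M\ge-q(s)-\|\Delta\lambda\|\,\|h\|\ge\tfrac12\gamma\epsilon R-C\|h\|\,(e+\Delta+\|h\|).$$

Now $R\ge(1-\tau)\Delta$ gives (6.5). The inequality $R\ge\Delta-C\|h\|$ gives (6.4), because $e+\Delta+\|h\|$ is bounded. ■

If $h_k\ne0$, then $D_k>0$. If $h_k=0$, then $D_k=0$ and $M_k>0$. In both cases $s_k\ne0$ and Scheme 2.3 is well defined. That scheme either keeps the penalty parameter or raises it by at least $\rho$, and it ensures that

$$Pred_k\ge\max[M_k,\tfrac12r_kD_k]>0 . \tag{6.6}$$

Call iteration $k$ *poor* if $Ared_k<\eta_2Pred_k$. Every rejected iteration is poor.

**Lemma 6.2.** *At a poor iteration,*

$$\|h_k\|\le C\|s_k\|\qquad\text{and}\qquad Pred_k\le C\|s_k\|^2(1+r_k\|s_k\|).$$

**Proof.** We omit $k$ and put $z=h(x+s)-h-A^Ts$. By the definitions,

$$Pred-Ared=\big[l(x+s,\lambda)-l(x,\lambda)-q(s)\big]+\Delta\lambda^Tz+r\big[2(h+A^Ts)^Tz+\|z\|^2\big]. \tag{6.7}$$

By Taylor's theorem, $\|z\|$ and the first bracket are at most $C\|s\|^2$. At a poor iteration the left side exceeds $(1-\eta_2)Pred$. Hence

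$$Pred\le C\|s\|^2(1+r\|h\|+r\|s\|). \tag{6.8}$$

Since $r\ge1$, the right side is at most $Cr\|s\|^2$. Comparing this with (6.6) and (6.3), and cancelling $r$, we find

$$\|h\|\min[\|s\|,\|h\|]\le C\|s\|^2 .$$

Whichever term attains the minimum, $\|h\|\le C\|s\|$. Substitution in (6.8) gives the second claim. ■

## 7. The Behavior of the Penalty Parameter and the Radius

The penalty parameter can be large only if some radius has been small.

**Lemma 7.1.** *For every $k$, we have $r_k\le C/\min_{j\le k}\Delta_j$.*

**Proof.** Suppose that the parameter is raised at iteration $j$. Then $M_j<0$, so (6.4) gives both $\Delta_j\le C\|h_j\|$ and $-M_j\le C\|h_j\|$. By (6.3), $D_j\ge c\|h_j\|\Delta_j$. Thus $r_j=-2M_j/D_j+\rho\le C/\Delta_j+\rho$. The lemma follows because the radii are bounded above and $r_k$ is either $1$ or such an $r_j$ with $j\le k$. ■

The next lemma is the main step.

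**Lemma 7.2.** *If $\tau<1$, then $\inf_k\Delta_k>0$.*

**Proof.** Let $t\in(0,1)$; no constant below depends on $t$. Call iteration $k$ *critical* if it is poor and

$$\|s_k\|\le t^2,\qquad \|h_k\|\le t^3 .$$

If iteration $j$ is not poor, then $\Delta_{j+1}\ge\min[\Delta_j,\Delta_*]$. If it is poor but not critical, then $\|s_j\|\ge ct^3$ by Lemma 6.2, so $\Delta_{j+1}\ge\alpha_1\|s_j\|\ge ct^3$. By induction, $\Delta_j\ge ct^3$ as long as no iteration before $j$ is critical. It therefore suffices to show that, for small $t$, no iteration is critical.

Suppose that $k$ is the first critical iteration. Lemma 7.1 gives $r_k\le Ct^{-3}$. By (6.6) and Lemma 6.2,

$$M_k\le Pred_k\le C\Delta_k\,t^2(1+t^{-3}t^2)\le Ct\Delta_k . \tag{7.1}$$

We claim that also $\|h_k\|e_k\le Ct\Delta_k$.

*Case 1: $k=0$, or step $k-1$ was rejected.* Here $\Delta_k\ge ct^2$. This is clear for $k=0$. Otherwise iteration $k-1$ is poor but not critical, and $h_{k-1}=h_k$. This forces $\|s_{k-1}\|>t^2$, so $\Delta_k\ge\alpha_1t^2$. The claim follows because $\|h_k\|\le t^3$ and $e_k$ is bounded.

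*Case 2: step $k-1$ was accepted.* Here $\Delta_k\ge\min[\Delta_*,\|s_{k-1}\|]\ge c\|s_{k-1}\|$. The map $F(x)=\nabla h(x)^T\nabla_xl(x,\lambda_k)$ has derivative bounded by $C$ on the convex set $\Omega$. By (2.1), $F(x_{k-1})=-A_{k-1}^TB_{k-1}s_{k-1}$. Hence

$$e_k=\|F(x_k)\|\le C\|s_{k-1}\|\le C\Delta_k, \tag{7.2}$$

and the claim again follows from $\|h_k\|\le t^3$.

Lemma 6.2 gives $\|h_k\|\le C\Delta_k$, so that $\|h_k\|(\Delta_k+\|h_k\|)\le Ct^3\Delta_k$. Inserting this, the claim and (7.1) into (6.5), we obtain

$$c(1-\tau)\Delta_k\le Ct\Delta_k .$$

Since $\tau<1$, this is impossible for small $t$. ■

## 8. Proofs of Global Convergence

**Proof of Theorem 5.1.** Suppose that every iteration $j\ge k$ is rejected. Then the run never stops, and $\Delta_j\to0$. Lemma 6.2 gives $h_j=h_k=0$. By (6.4), $M_j\ge c\Delta_j>0$, so $r_j=r_k$ for all $j\ge k$. Lemma 6.2 now yields

$$c\Delta_j\le Pred_j\le C\Delta_j^2(1+r_k\Delta_j),$$

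which fails for large $j$. ■

**Proof of Theorem 5.2.** Suppose that the run never stops. By Lemma 7.2, $\Delta_k\ge\delta>0$ for all $k$. A rejection gives $\Delta_{k+1}\le\alpha_2\Delta_k$, so infinitely many steps are accepted. By Lemma 7.1, $\{r_k\}$ is bounded. Each increase is at least $\rho$, so $r_k$ eventually equals a constant $r$.

From then on the bounded sequence $\Phi(x_k,\lambda_k;r)$ is unchanged by rejected steps and falls by at least $\eta_1Pred_k$ at accepted ones. Hence $Pred_k\to0$ along the accepted iterations. But (6.3), (6.4) and (6.6) give

$$Pred_k\ge c\|h_k\|\min[\delta,\|h_k\|]\qquad\text{and}\qquad Pred_k\ge c\delta-C\|h_k\| .$$

The first inequality forces $h_k\to0$ along these iterations, and the second then gives a contradiction.

For the last assertion, consider an infinite run with no stationary iterate. If the limit inferior were positive, then (6.1) would hold for some $\epsilon>0$, which we have just excluded. ■

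## 9. The Full Cauchy Decrease

When $\tau=1$, the feasible set of (CDT) can be a single point, so that the objective has no influence on the step. We show that this can happen at every iteration.

**Proof of Theorem 5.3.** Take $N$ slightly larger than $\eta_1/(1-\eta_1)$, so that

$$\frac N{N+3}<\eta_1<\frac N{N+1}<\eta_2 . \tag{9.1}$$

Write $x=(\xi,y)$, and let

$$f(x)=\tfrac12(\xi-1)^2-(N+5)y^2,\qquad h(x)=y,\qquad B_k=\operatorname{diag}(1,\,-2N-16).$$

The only stationary point is the solution $(1,0)$. For $y>0$, let $S(y)$ denote the state

$$x=(0,y),\qquad\lambda=(2N+4)y,\qquad\Delta=y,\qquad r=1 .$$

In this state $g=(-1,-6y)$ and $\Phi=\frac12+Ny^2$. We show that two iterations lead from $S(y)$ to $S(y/2)$.

Consider these $x$ and $\lambda$ with any radius $\Delta\le y$. The solution $(1,-y)$ of (QP) lies outside the trust region. The Cauchy step is $(0,-\Delta)$, and $\theta=y-\Delta$. The constraints of (CDT) imply $s_2\le-\Delta$ and $\|s\|\le\Delta$, where $s_2$ is the second component of $s$. Hence

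$$s=(0,-\Delta),\qquad q(s)=6y\Delta-(N+8)\Delta^2,\qquad\Delta\lambda=6y-(2N+16)\Delta .$$

For the radii $y$ and $y/2$ this gives the following values. In both rows $M>0$, so $r$ remains $1$.

| Radius | $M$ | $D$ | $Pred$ | $Ared$ |
|---|---|---|---|---|
| $y$ | $(N+2)y^2$ | $y^2$ | $(N+3)y^2$ | $Ny^2$ |
| $y/2$ | $\frac34Ny^2$ | $\frac34y^2$ | $\frac34(N+1)y^2$ | $\frac34Ny^2$ |

By (9.1), the first trial is rejected and the radius becomes $y/2$. The second trial is accepted with ratio below $\eta_2$, so the radius stays at $y/2$. The new point is $(0,y/2)$ and the new multiplier is $(N+2)y$. This is the state $S(y/2)$.

Start from $S(1)$. All iterates and trial points lie in the closed unit disc, on which the standard assumptions hold. The iterates converge to $(0,0)$, and $P_k\nabla f_k=(-1,0)$ for every $k$. ■

The example does not depend on having $\theta_k=0$ at the rejected trials. Take $\alpha_1=\alpha_2=\alpha$ slightly above $\frac12$, put $d=(1-\alpha)/\alpha$, and use the states with $\Delta=dy$ and $\lambda=(2N+10-6d)y$. The strict inequalities above persist by continuity. Two iterations then replace $y$ by $\alpha y$, and every $\theta_k$ is positive.

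The example also locates the gap in El-Alem (1989). In the proof of his Lemma 8.2, the tangential radius $\overline\Delta_k=(\Delta_k^2-\|(I-P_k)s_k\|^2)^{1/2}$ is replaced by $\frac12\Delta_k$ once $h_k$ is small. That replacement needs $h_k$ to be small *relative to* $\Delta_k$. In the example $h_k\to0$, yet $\overline\Delta_k=0$ for all $k$.

**Proof of Theorem 5.4.** The modification in (a) preserves all the bounds on the radius used above. The hypothesis $\tau<1$ entered only in the last line of the proof of Lemma 7.2. It is therefore enough to exclude a first critical iteration $k$ for small $t$.

By (6.4) and (7.1), $c\Delta_k-C\|h_k\|\le Ct\Delta_k$. For small $t$ this gives

$$\Delta_k\le C\|h_k\|\le Ct^3 . \tag{9.2}$$

Case 1 of Lemma 7.2 has $\Delta_k\ge ct^2$, so it cannot occur for small $t$. Hence step $k-1$ was accepted.

Under (a), we then have $\Delta_k\ge\Delta_{\min}$, which contradicts (9.2) for small $t$.

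Under (b), let $\omega$ be a common nondecreasing modulus of continuity of the second derivatives. The first bracket in (6.7) is at most $C\omega(\Delta_k)\Delta_k^2$. Also $\|\Delta\lambda_k\|\le C\Delta_k$ by (6.2) and (7.2), and $\|h_k\|\le C\Delta_k$ by Lemma 6.2. Since iteration $k$ is poor, (6.7) gives

$$Pred_k\le Cr_k\Delta_k^2\,[\omega(\Delta_k)+\Delta_k].$$

On the other hand, (6.3), (6.6) and (9.2) give $Pred_k\ge cr_k\Delta_k^2$. Thus $c\le\omega(Ct^3)+Ct^3$, which is false for small $t$. ■

## 10. Concluding Remarks

The difficulty in this theory is that a small radius permits a large penalty parameter, while a large penalty parameter can force a small radius. The two thresholds of Lemma 7.2 break this circle. The length $t^2$ is large compared with the infeasibility $t^3$, yet small enough for the model to remain accurate with a penalty parameter of order $t^{-3}$.

In the proofs of Theorems 5.1 and 5.2, optimality of the trial step is used only in the comparison $q(s)\le q(v+u)$ of Lemma 6.1. Both theorems therefore remain valid if (CDT) is solved inexactly, provided that the step is feasible for (CDT) and is at least as good as every point $v+u$, $0<\gamma\le1$, constructed there.

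## References

R. H. Byrd, R. B. Schnabel, and G. A. Shultz (1987), A Trust Region Algorithm for Nonlinearly Constrained Optimization, SIAM J. Numer. Anal., 24, pp. 1152-1170.

M. R. Celis, J. E. Dennis, and R. A. Tapia (1985), A Trust Region Strategy for Nonlinear Equality Constrained Optimization, Numerical Optimization 1984 (P. Boggs, R. Byrd, and R. Schnabel, eds.), SIAM, Philadelphia, pp. 71-82.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint (2000), Trust-Region Methods, SIAM, Philadelphia.

J. E. Dennis, M. El-Alem, and M. C. Maciel (1997), A Global Convergence Theory for General Trust-Region-Based Algorithms for Equality Constrained Optimization, SIAM J. Optim., 7, pp. 177-207.

M. El-Alem (1989), A Global Convergence Theory for the Celis-Dennis-Tapia Trust Region Algorithm for Constrained Optimization, Technical Report 88-10, Rice University, September 1988, revised May 1989. A journal version appeared in SIAM J. Numer. Anal., 28 (1991). Our numbering and comments refer to the report; we have not compared the two versions.

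F. A. M. Gomes, M. C. Maciel, and J. M. Martínez (1999), Nonlinear Programming Algorithms Using Trust Regions and Augmented Lagrangians with Nonmonotone Penalty Parameters, Math. Programming, 84, pp. 161-200.

E. O. Omojokun (1989), Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints, Ph.D. thesis, University of Colorado, Boulder.

M. J. D. Powell (1975), Convergence Properties of a Class of Minimization Algorithms, Nonlinear Programming 2 (O. L. Mangasarian, R. R. Meyer, and S. M. Robinson, eds.), Academic Press, New York, pp. 1-27.

M. J. D. Powell and Y. Yuan (1991), A Trust Region Algorithm for Equality Constrained Optimization, Math. Programming, 49, pp. 189-211.

S. Sun and J. Nocedal (2024), A Trust-Region Algorithm for Noisy Equality Constrained Optimization, arXiv:2411.02665.

A. Vardi (1985), A Trust Region Algorithm for Equality Constrained Minimization: Convergence Properties and Implementation, SIAM J. Numer. Anal., 22, pp. 575-591.
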